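# Near-optimal separating halfspaces for two log-concave populations in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

A halfspace that discriminates between two populations may be judged by its probability of misclassification, or by the expected distance of the misclassified points to its boundary. We study both criteria for arbitrary log-concave populations in $\mathbb R^d$ that are known only through samples. Each population measures distance by its own Mahalanobis norm.

We prove that a halfspace whose misclassification probability is within an additive $\varepsilon$ of the least possible can be found in $C(\varepsilon)\,d^{\tilde O(\varepsilon^{-2/3})}$ real-number operations. For the distance criterion, with population weights at least $\varepsilon$, the bound is $C(\varepsilon)\,d^{\tilde O(\varepsilon^{-1/2})}$. The factor $C(\varepsilon)$ is very large, but depends neither on $d$ nor on the populations. The proof uses the recently established Kannan–Lovász–Simonovits inequality.

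For statistical query algorithms both exponents of $d$ are optimal up to powers of $\log(1/\varepsilon)$, even when one population is standard normal and the other has the same mean and covariance.

**Keywords.** separating halfspace, discriminant analysis, mixed norms, log-concave distribution, approximation scheme.

## 1 Separating two populations

Let $X_A,X_B$ be random vectors in $\mathbb R^d$ with log-concave densities, covariance matrices $\Sigma_A,\Sigma_B$ and given nonnegative weights $\omega_A+\omega_B=1$. The letter $G$ stands for either population. Population $G$ measures distance by the norm $\nu_G(x)=\langle x,\Sigma_G^{-1}x\rangle^{1/2}$. The dual norm $\nu_G^\circ(u)$ is the standard deviation of $\langle u,X_G\rangle$, and the distance from $a$ to the hyperplane $\langle u,x\rangle=\beta$ is $|\langle u,a\rangle-\beta|/\nu^\circ_G(u)$, see [14, 15].

The halfspace $\sigma=(u,\beta)$, $u\ne0$, assigns the points with $\langle u,x\rangle<\beta$ to $A$. For $p\in\{0,1\}$ put

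$$f_p(\sigma)=\omega_A\,\mathbb E\Big(\frac{\langle u,X_A\rangle-\beta}{\nu_A^\circ(u)}\Big)_+^p+\omega_B\,\mathbb E\Big(\frac{\beta-\langle u,X_B\rangle}{\nu_B^\circ(u)}\Big)_+^p,$$

where $t_+^0$ is the indicator of $t>0$. Thus $f_0$ is the probability of misclassification. The function $f_1$ is the population form of the mixed norm criterion of Plastria and Carrizosa [15], see also [3]. Example 8 of [15] shows that counting errors and adding distances may lead to opposite choices.

For $n$ data points and a single norm, [15] reduces the distance problem to $O(n^d)$ candidate hyperplanes. We look for a candidate list of size polynomial in $d$, and for the least possible degree. Theorem 11 minimises $f_p$ to within $\varepsilon$ with degree $O(\varepsilon^{-2/(p+3)}\log^8(1/\varepsilon))$, assuming $\omega_A,\omega_B\ge\varepsilon$ when $p=1$. Theorem 12 shows that statistical query algorithms need degree $\Omega(\varepsilon^{-2/(p+3)})$.

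For normal populations the minimisation of $f_0$ goes back to Anderson and Bahadur [1]. Learning theory usually makes an assumption on the pooled distribution instead, and allows arbitrary labels. When that distribution is normal, an $\varepsilon$-optimal halfspace can be found in polynomial time for fixed $\varepsilon$ [5, 17], and statistical query algorithms need degree $\Omega(\varepsilon^{-2})$ [7]. When it is log-concave, polynomial regression gives an $\varepsilon$-optimal classifier that need not be a halfspace [10, 11], and constant factor guarantees were obtained in [6, 18]. The mixture of two log-concave populations is in general not log-concave, and these results do not provide an $\varepsilon$-optimal halfspace for it.

We write $|\cdot|$ for the Euclidean norm of vectors and the Hilbert–Schmidt norm of matrices and tensors, and $P_S$ for the orthogonal projection on a subspace $S$. The letters $C,c$ denote positive universal constants. A quantity is *bounded* if it has a bound in terms of the parameters fixed in the section at hand, which never include the dimension.

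We count arithmetic operations on real numbers, including the drawing of samples, and regard spectral decomposition as a polynomial time operation. Each randomised step below can be made to fail with probability at most $\alpha$ at a cost polynomial in $1/\alpha$. We describe the outcomes on the event that no step fails.

We use freely that linear images of log-concave vectors are log-concave, and that a centred log-concave variable $U$ of variance 1 has density at most 1 and satisfies $\mathbb E e^{c|U|}\le2$, see e.g. [12].

## 2 Cumulants of a log-concave population

The following theorem, conjectured by Kannan, Lovász and Simonovits, is Theorem 1.1 of [2].

**Theorem 1** *If $X$ has a log-concave density and covariance $\Sigma$, then $\operatorname{Var}h(X)\le C\|\Sigma\|_{\rm op}\,\mathbb E|\nabla h(X)|^2$ for every locally Lipschitz, square integrable $h$.*

Put $\Lambda(z)=\log\mathbb Ee^{\langle z,X\rangle}$, and define the cumulant and Appell tensors

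$$\kappa_j=\nabla^j\Lambda(0),\qquad Q_j(x)=\nabla_z^j\,e^{\langle z,x\rangle-\Lambda(z)}\big|_{z=0}.$$

Part (a) and the vector case of part (b) of the next lemma already appear in [2]. We include their short derivation from Theorem 1.

**Lemma 2** *Let $X$ be centred and log-concave with $\Sigma\preceq2I$.*

*(a) For $j\ge1$ we have $|\mathbb E[h(X)Q_j(X)]|\le C^jj!\,(\mathbb Eh(X)^2)^{1/2}$.*

*(b) For $j\ge3$ and every vector or matrix $Y$ we have $|\kappa_j(Y,\cdot)|\le C_j|Y|$, where $C_j$ depends only on $j$.*

*(c) We have $|\kappa_j(y_1,\dots,y_j)|\le C^jj!\prod_i\langle y_i,\Sigma y_i\rangle^{1/2}$.*

**Proof.** For a symmetric tensor $M$ of order $j$, the polynomial $\langle M,Q_j\rangle$ has mean zero and partial derivatives $j\langle M(e_i,\cdot),Q_{j-1}\rangle$. By Theorem 1 and induction its $L^2$ norm is at most $C^jj!|M|$. This gives (a) by duality.

For a vector $y$ we have $\kappa_{j+1}(y,\cdot)=\mathbb E[\langle y,X\rangle Q_j(X)]$. So (a) bounds the operator $K_j:y\mapsto\kappa_{j+1}(y,\cdot)$. For a matrix $Y$, differentiate

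$$\langle Y,\nabla^2\Lambda(z)\rangle=\mathbb E\big[\langle X,YX\rangle e^{\langle z,X\rangle-\Lambda(z)}\big]-\langle\nabla\Lambda(z),Y\nabla\Lambda(z)\rangle$$

$j-2$ times at zero. The first term is controlled by (a), since $\mathbb EQ_{j-2}(X)=0$ and $\operatorname{Var}\langle X,YX\rangle\le C|Y|^2$ by Theorem 1. The second gives at most $2^j$ terms $(K_a\otimes K_b)Y$, with indices permuted. This proves (b).

If $\langle y,X\rangle$ has variance 1, then $z\mapsto\Lambda(zy)$ is analytic and of modulus at most 1 on a complex disc of radius $c$. Cauchy's estimate and polarisation give (c). □

## 3 Directions in which a cubic form is large

Let $T$ be a symmetric trilinear form on $\mathbb R^n$, and define $x\circ y$ by $\langle x\circ y,z\rangle=T(x,y,z)$. We also write $T$ for the $n\times n^2$ matrix that maps $x\otimes y$ to $x\circ y$, and call the form *contractive* if this matrix has operator norm at most 1. Equivalently, the matrix $L_x$ of $y\mapsto x\circ y$ satisfies $|L_x|\le|x|$ for all $x$. Throughout this section $T$ is contractive.

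We want a short list of vectors such that every $w$ with $|w\circ w|\ge\delta$ is correlated with one of them. The usual tool is contraction with a random vector [13, 16]. A single contraction is only guaranteed to succeed with probability $n^{-O(1/\delta^2)}$, and we shall need extremely small $\delta$. We therefore halve the dimension repeatedly, and prune the list after each halving.

For a subspace $S$ with orthonormal basis $(s_i)$, the quadratic form $y\mapsto\sum_i|s_i\circ y|^2$ has trace at most $\dim S$. Given $\eta>0$, let $S^+$ be spanned by $S$ and the eigenvectors of this form with eigenvalue above $\eta^2$. Then $\dim S^+\le(1+\eta^{-2})\dim S$, and

$$|x\circ y|\le\eta|x||y|\qquad\text{for }x\in S,\ y\perp S^+.\tag{1}$$

Fix $\lambda\in(0,1]$ and put $\theta=\lambda^2/30$. Suppose $|w|\le1$ and $|w\circ w|^2\ge\lambda$. A *core* of $w$ is a maximiser on the unit sphere of

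$$\Psi(x)=\langle w\circ x,x\circ x\rangle=\langle w,x\circ(x\circ x)\rangle.$$

Since $\Psi(w)\ge\lambda$, a core $x$ satisfies $\Psi(x)\ge\lambda$, and hence $|x\circ x|\ge\lambda$. Note that $\Psi$ is 3-Lipschitz on the unit ball.

**Lemma 3** *From a subspace $S$ one can compute a subspace $\hat S$ with $\dim\hat S\le D\dim S$, where $D=D(\lambda)\ge1$, such that every core $x$ with $|P_Sx|\ge\theta$ lies within distance $\theta$ of $\hat S$.*

**Proof.** Take $\eta=\lambda\theta^2/20$, $S_0=S$, $S_{t+1}=S_t^+$ and $\hat S=S_{2\lceil\eta^{-2}\rceil}$. For some $t$ with $S_{t+2}\subseteq\hat S$, the component of $x$ in $S_{t+2}\cap S_t^\perp$ has norm at most $\eta$. Put $y=P_{S_t}x$ and $z=x-P_{S_{t+2}}x$.

Let $|a|,|b|\le1$. By (1) and the symmetry of $T$, the vector $a\circ y$ lies within $\eta$ of $S_{t+1}$, and $b\circ z$ lies within $\eta$ of $S_{t+1}^\perp$. Hence $|\langle a\circ y,b\circ z\rangle|\le2\eta$. Also $|y\circ z|\le\eta$. Expanding $\Psi(y+z)$ gives

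$$\Psi(x)\le\Psi(y)+\Psi(z)+9\eta\le\Psi(x)(|y|^3+|z|^3)+9\eta.$$

We know that $|y|\ge\theta$. If also $|z|\ge\theta$, then $|y|^3+|z|^3\le1-\theta^2/2$. This gives $\lambda\theta^2/2\le9\eta$, which is false. So $|z|<\theta$. □

**Lemma 4** *Let $K\ge12/\lambda$ and $\dim S=r$. One can draw a random subspace $S'$ of dimension at most $288(1+r/K^2)/\lambda^2$ such that, for each core $x$ within $\theta$ of $S$, we have $|P_{S'}x|\ge\theta$ with probability at least some $c(K)>0$.*

**Proof.** Let $g$ be standard normal and $M=P_SL_gP_S$. Let $S'$ be spanned by the eigenvectors of $M$ with eigenvalue at least $K\lambda/6$. Replace it by $\{0\}$ if its dimension exceeds the stated bound.

The unit vector $y=P_Sx/|P_Sx|$ satisfies $|y\circ y|\ge\lambda-4\theta\ge\lambda/2$. Write $g=tz+g'$, with $z=y\circ y/|y\circ y|$ and $g'\perp z$. The matrix $M'=P_SL_{g'}P_S$ is independent of $t$, and satisfies $\mathbb E|M'|^2\le r$ and $\mathbb E|M'y|^2\le1$. With probability at least $c(K)$ we therefore have $t\in[K,K+1]$, $|M'|^2\le4r$ and $|M'y|\le2$. Then

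$$|M|^2\le8K^2+8r,\qquad|My|\le2K,\qquad\langle y,My\rangle\ge K\lambda/3.$$

The first inequality gives the dimension bound. Since $\langle y,My\rangle\le K\lambda/6+|P_{S'}y||My|$, the other two give $|P_{S'}y|\ge\lambda/12$. As $S'\subseteq S$, it follows that $|P_{S'}x|\ge\theta$. □

**Lemma 5** *From any list of subspaces one can select, in polynomial time, at most $3000\,n^3/\lambda^4$ members with the following property. If a core $x$ is within $\theta$ of a subspace in the list, then $|P_Sx|\ge\theta$ for a selected $S$.*

**Proof.** Put $J_S=3(P_S+\theta^2I)$. For a symmetric matrix $Z$ of order $n^2$, define the symmetric matrix $Z[J]$ by $\langle Y,Z[J]\rangle=\langle Y\otimes J,Z\rangle$ for all symmetric $Y$. Scan the list, and select $S$ if the ellipsoid method finds symmetric matrices $\rho,Z$ with

$$\operatorname{tr}\rho\le2,\qquad0\preceq Z\preceq\rho\otimes J_S,\qquad\operatorname{tr}(TZT^\top)\ge\lambda^2/2,$$

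$$Z[J_{S'}]\preceq9\theta^2\rho\quad\text{for all previously selected }S'.$$

Suppose a core $x$ is within $\theta$ of $S$, and $|P_{S'}x|<\theta$ for all previously selected $S'$. Then $xx^\top\preceq J_S$ and $\langle x,J_{S'}x\rangle\le6\theta^2$. The feasible set therefore contains a ball of radius $\theta^2/n^{O(1)}$ around

$$\rho=xx^\top+\frac{I}{2n},\qquad Z=xx^\top\otimes xx^\top+\frac{\theta^2I}{10n^2}.$$

Its diameter is polynomial in $n$, so polynomially many ellipsoid steps find a feasible point, and $S$ is selected. This proves the stated property.

Let $S_1,\dots,S_N$ be selected, with solutions $(\rho_i,Z_i)$. Put $R=I/n+N^{-1}\sum_i\rho_i$, so that $\operatorname{tr}R\le3$. Define

$$\tilde\rho_i=R^{-1/4}\rho_iR^{-1/4},\qquad\tilde Z_i=(R^{-1/4}\otimes I)Z_i(R^{-1/4}\otimes I),\qquad\tilde Z=N^{-1}\sum_i\tilde Z_i.$$

For $i<j$ the constraints give

$$\langle\tilde Z_i,\tilde Z_j\rangle\le\langle\tilde\rho_i\otimes J_{S_i},\tilde Z_j\rangle\le9\theta^2\langle\tilde\rho_i,\tilde\rho_j\rangle.$$

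Moreover $0\preceq N^{-1}\sum_i\tilde\rho_i\preceq R^{1/2}$, and $|\tilde Z_i|\le\operatorname{tr}\tilde Z_i\le12n^{3/2}$. Hence

$$|\tilde Z|^2\le27\theta^2+144n^3/N.$$

For a lower bound put $W=T(R^{1/4}\otimes I)$. Contractivity gives

$$|W^\top W|^2=|T(R^{1/2}\otimes I)T^\top|^2\le\operatorname{tr}\big(T(R\otimes I)T^\top\big)\le\operatorname{tr}R\le3.$$

Thus $\lambda^2/2\le\langle W^\top W,\tilde Z\rangle\le\sqrt3\,|\tilde Z|$. Comparing the two estimates yields $N\le3000\,n^3/\lambda^4$. □

**Theorem 6** *Given a contractive form on $\mathbb R^n$ and $\delta\in(0,1)$, a randomised algorithm computes in time $C(\delta)n^{O(1)}$ a set $V$ of at most $C(\delta)n^3$ vectors of norm at most 1 with the following property. Whenever $|w|\le1$ and $|w\circ w|\ge\delta$, some $v\in V$ has $\langle w,v\rangle\ge\delta^2/16$. The exponent of $n$ does not depend on $\delta$.*

**Proof.** Take $\lambda=\delta^2/4$ and $K^2=1152D^2/\lambda^2$. Start with the list $\{\mathbb R^n\}$. One round consists of four steps:

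1. Replace every $S$ by $\hat S$.
2. Replace every subspace by $C(\delta)(n+\log(1/\alpha))$ independent draws from Lemma 4.
3. Replace every $S$ by $\hat S$ again.
4. Apply Lemma 5.

If all dimensions were at most $r$, they are now at most $288D/\lambda^2+r/4$. After $O(\log n)$ rounds they are bounded. The list has at most $3000\,n^3/\lambda^4$ members after every round.

Fix a $\delta^2/16$-net of the unit ball with at most $(48/\delta^2)^n$ points. For each net point $w_0$ with $|w_0\circ w_0|^2\ge\lambda$, fix a core $x$. Initially $|P_Sx|\ge\theta$ for a listed $S$. By Lemmas 3–5 and a union bound, this remains true for all these cores and all rounds, except with probability $\alpha$.

Let $V$ consist of the vectors $x'\circ(x'\circ x')$, where $S$ runs through the final list and $x'$ through a $\theta$-net of the unit ball of $\hat S$. Given $w$, the nearest net point $w_0$ has $|w_0\circ w_0|\ge\delta/2$, and its core is within $2\theta$ of some $x'$. The corresponding $v$ satisfies $\langle w_0,v\rangle\ge\lambda-6\theta\ge\delta^2/8$. Hence $\langle w,v\rangle\ge\delta^2/16$. □

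## 4 Reduction to bounded dimension

Let $\mathbb R^d$ be an orthogonal sum of a bounded number of *blocks*, and write $x^b$ for the component of $x$ in block $b$. A subspace is *adapted* if it contains all block components of its vectors. Every subspace has an adapted hull, whose dimension is larger by at most a bounded factor. From now on $S^+$ denotes the adapted hull of the subspace defined before, so (1) still holds.

Let a bounded number of symmetric tensors $\tau$ be given, of orders between 3 and a fixed $k$. We assume that $|\tau(Y,\cdot)|/|Y|$ is bounded over all vectors and matrices $Y$, and write $\tau(x)=\tau(x,\dots,x)$. The *profile* $\pi(x)$ is the vector of all numbers $\tau(x)$ and $|x^b|^2$. Profiles are compared in the $\ell_1$ norm.

Let $\Gamma$ be the matrix of the quadratic form $Y\mapsto a\sum_\tau|\tau(Y,\cdot)|^2$ on $\mathbb R^{d^2}$, and put $x\circ y=\Gamma^{1/2}(x\otimes y)$. On $\mathbb R^d$ this is the product of the symmetric form

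$$T\big((x,X),(y,Y),(z,Z)\big)=\langle x\circ y,Z\rangle+\langle y\circ z,X\rangle+\langle z\circ x,Y\rangle$$

on $\mathbb R^d\oplus\mathbb R^{d^2}$. By our assumption $T$ is contractive for some $a>0$ independent of $d$. We treat $\mathbb R^{d^2}$ as one more block.

Since $|\tau(x,y,\cdot)|\le a^{-1/2}|x\circ y|$, for $|x|,|y|\le2$ we have

$$\tau(x)=O(|x\circ x|),\qquad\tau(x+y)=\tau(x)+\tau(y)+O(|x\circ y|),\tag{2}$$

with bounded implied constants.

**Lemma 7** *Given $\delta>0$, one can compute a family $\mathcal S$ of $O(d^6)$ adapted subspaces of $\mathbb R^d$, of bounded dimension, and a bounded number $m$, with the following property. For every $w$ with $|w|\le1$ there are $x_i\in S_i\in\mathcal S$, $1\le i\le m$, such that*

*(a) $\sum_i|x_i^b|^2=|w^b|^2$ for every block $b$;*

*(b) $\pi(w)$ is within $\delta$ of $\sum_i\pi(x_i)$;*

*(c) each $\tau(w)$ is within $\delta$ of $\sum_i\tau(x_i,x_i,P_{S_i}w,\dots,P_{S_i}w)$.*

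**Proof.** Choose first $\delta_1$ small, then $\eta$ small and $D_0$ large. Compute $V$ by Theorem 6 for $\delta_1$. As *seeds* take the adapted hulls of the vectors of $V$, and the sum of all blocks of $\mathbb R^d$ of dimension below $D_0$. From each seed $E_0$ form the chain $E_{t+1}=E_t^+$, for $t<\lceil\eta^{-2}\rceil$. Put all the subspaces $E_t\cap\mathbb R^d$ in $\mathcal S$.

A seed splits a vector $z$ of the unit ball as follows. Choose $t$ with $|P_{E_{t+1}}z-P_{E_t}z|\le\eta$, and put $x=P_{E_t}z$ and $z'=z-x$. Attach to $x$ the subspace $E_{t+1}\cap\mathbb R^d$. Then

$$|z^b|^2=|x^b|^2+|z'^b|^2,\qquad|x\circ z'|\le2\eta.$$

Split $w$ first by the seed of small blocks. All later remainders vanish on those blocks. As long as the remainder $z$ has $|z\circ z|\ge\delta_1$, split it by the seed that Theorem 6 provides. Each such piece has norm at least $\delta_1^2/16$, so there are at most $256\,\delta_1^{-4}$ of them.

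The last remainder $z$ is replaced by a substitute. In each block of $\mathbb R^d$ of dimension at least $D_0$, draw a uniform unit vector $g_b$. Contractivity gives $\mathbb E|g_b\circ g_{b'}|^2\le3/D_0$, also when $b=b'$. We can therefore find such vectors with $\sum_{b,b'}|g_b\circ g_{b'}|\le\delta_1$. Add their span to $\mathcal S$, and take $\sum_b|z^b|g_b$ as the last piece. Pad with zero vectors to a common number $m$, which does not depend on $\eta$.

Now (a) is clear, and (b) holds with error $O(\delta_1+m\eta)$ by (2). Applying the same splittings to the first two arguments only gives

$$\tau(w)=\sum_i\tau(x_i,x_i,w,\dots,w)+O(\delta_1+m\eta).$$

By (1), replacing $w$ by $P_{S_i}w$ changes the $i$-th term by $O(\eta)$. For the substitute both versions of the term are $O(\delta_1)$. This proves (c). □

Trying all $m$-tuples of pieces would put $m$ in the exponent. This is unnecessary, because pieces with the same profile can be exchanged.

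**Theorem 8** *Given $\delta\in(0,1)$ and a subspace $F$ of bounded dimension, one can compute a subspace $F'$ of bounded dimension with the following property. For every $w$ with $|w|\le1$ there is $w'\in F'$ such that $P_Fw'=P_Fw$ and $\pi(w')$ is within $\delta$ of $\pi(w)$. The time needed, here and in Lemma 7, is a bounded multiple of $d^{O(k)}$.*

**Proof.** Let $E_0$ be the adapted hull of $F$. At stage $t$, apply Lemma 7 with accuracy $\delta/4$ to the tensors restricted to $E_t^\perp$. The number $m$ can be taken the same at all stages. Choose $\eta$ much smaller than $\delta/m$.

Let $\mathcal X_t$ be the union of $\eta$-nets of the unit balls of the subspaces obtained. Cover the profiles of the unit ball by a fixed family of $N$ cells of diameter $\eta$, where $N$ is bounded. For each cell met by $\pi(\mathcal X_t)$, choose one representative in $\mathcal X_t$. Put

$$E_{t+1}=(E_t+\text{span of the representatives})^+\cap\mathbb R^d.$$

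With $L=m2^N$, stop after $L\lceil\eta^{-2}\rceil+1$ stages, and let $F'$ be the last subspace.

Given $w$, there is $t_0$ with $|P_{E_{t_0+L}}w-P_{E_{t_0}}w|\le\eta$. Among the stages $t_0+1,\dots,t_0+L$ there are $t_1<\dots<t_m$ at which the same set of cells is met. Put $y=P_{E_{t_0}}w$ and $z=w-P_{E_{t_1}}w$. By (1) and (2),

$$\pi(w)=\pi(y)+\pi(z)+O(\eta).$$

By Lemma 7, $\pi(z)$ is within $\delta/4+O(m\eta)$ of $\sum_i\pi(x_i)$ for some $x_i\in\mathcal X_{t_1}$.

Let $x_i'$ be the representative, at stage $t_i$, of the cell of $\pi(x_i)$. Put $w'=y+\sum_ix_i'$. The summands are orthogonal in every block, so their squared block norms add, and all partial sums have norm at most 2. By (1), the product of $x_i'$ with the preceding partial sum is $O(\eta)$. Hence (2) gives

$$\pi(w')=\pi(y)+\sum_i\pi(x_i')+O(m\eta),$$

which is within $\delta$ of $\pi(w)$. Finally, all $x'_i$ are orthogonal to $F$, so $P_Fw'=P_Fy=P_Fw$. □

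## 5 The one-dimensional case

The exponents come from the next theorem. Knowledge of a characteristic function up to frequency $R$ normally determines $\mathbb E(U-t)_+^p$ to within $R^{-p-1}$. Log-concavity gains two more powers of $R$, by bounding the second derivative of the density from above. This use of a one-sided bound is in the spirit of Hörmander's form of Bohr's inequality [9].

**Theorem 9** *Let $R$ exceed a universal constant. Let $U_1,U_2$ be centred log-concave variables with variances at most $e^{R/2}$, whose characteristic functions satisfy*

$$|\varphi_i(\xi)|\le e^{-\xi^2/8}+e^{-R},\qquad|\varphi_1(\xi)-\varphi_2(\xi)|\le e^{-R}\qquad(|\xi|\le R).$$

*Then for $p\in\{0,1\}$ and all $t$,*

$$|\mathbb E(U_1-t)_+^p-\mathbb E(U_2-t)_+^p|\le C(\log R)^{10}R^{-p-3}.$$

**Proof.** Put $\ell=\log R$, $s=\ell/R$ and $L=\ell^3$. Let $\gamma_s$ be the centred normal density with standard deviation $s$. Call a quantity *negligible* if it is smaller than every fixed power of $1/R$ for large $R$.

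Let $U$ be either variable, with upper semicontinuous density $g$. The bound at $\xi=1$ implies $\operatorname{Var}U\ge c$, so $g\le C$.

We first remove the steep parts of $g$. Let $x_\pm$ maximise $g(x)e^{\pm Lx}$, with $x_\pm=\pm\infty$ if there is no maximum. On $[x_-,x_+]$ the function $\log g$ is $L$-Lipschitz. Beyond a finite endpoint,

$$g(x)\le g(x_\pm)e^{-L|x-x_\pm|}.\tag{3}$$

Since $g$ has mass 1, it follows that $x_+-x_-\ge c$.

Suppose $x_+$ is finite. Let $a$ be the part of the Fourier integral for $g*\gamma_s$ that comes from $|\xi|\le\ell$. Then $g*\gamma_s-a$ is uniformly negligible, and $|a^{(j)}|\le C\ell^j$ for all $j$. Take $h=1/(e\ell)$ and $j=\lceil10\ell\rceil$. The $j$-th forward difference of $a$ at $x_+$ with step $h$ is at most $C(\ell h)^j\le CR^{-10}$ in absolute value.

By (3), the values $a(x_++ih)$ with $i\ge1$ are negligible. Their coefficients in that difference have total size at most $2^j\le R^8$. Hence $(g*\gamma_s)(x_+)\le CR^{-10}$. Since $g\ge g(x_+)/2$ on $[x_+-s,x_+]$, we obtain $g(x_+)\le CR^{-10}$. The same argument applies to $x_-$.

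Let $\tilde g$ equal $g$ on $[x_-,x_+]$, and the right-hand side of (3) elsewhere. Then $|\tilde g-g|\le CR^{-10}$. As $\log\tilde g$ is concave and $L$-Lipschitz, we have $\tilde g''\le CL^2$ in the sense of measures. Thus $|\tilde g''|\le2CL^2-\tilde g''$. Fourier inversion gives $|g*\gamma_{2s}''|\le C$, and hence $|\tilde g*\gamma_{2s}''|\le C$. Therefore

$$|\tilde g''|*\gamma_{2s}\le CL^2.\tag{4}$$

The kernel $\chi=2\gamma_s-\gamma_{\sqrt2s}$ has mass 1 and vanishing moments of orders 1, 2 and 3. Hence $\delta_0-\chi=K^{(4)}$, where $\delta_0$ is the unit mass at zero and $|K^{(i)}|\le Cs^{4-i}\gamma_{2s}$ for $0\le i\le3$. The functions $H_p(t)=\mathbb E(U-t)_+^p$ satisfy $H_1''=g$ and $H_0=-H_1'$. By (4),

$$|H_p-H_p*\chi|=|g*K^{(3-p)}|\le|\tilde g''*K^{(1-p)}|+CR^{-10}\le CL^2s^{p+3}.$$

This is within the claimed bound.

Finally, the two functions $H_p*\chi$ belonging to $U_1$ and $U_2$ differ by at most

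$$\int|\varphi_1(\xi)-\varphi_2(\xi)|\,|\xi|^{-p-1}e^{-s^2\xi^2/2}\,d\xi.$$

The part $|\xi|>R$ is negligible. So is the rest, since there $|\varphi_1-\varphi_2|\le\min(e^{-R},e^{R/2}\xi^2)$. □

## 6 Near-optimal separating halfspaces

Fix $p$, and let $\varepsilon$ be below a small universal constant. Let $k$ be the least even integer above $\varepsilon^{-2/(p+3)}\log^7(1/\varepsilon)$. We use an accuracy $\zeta>0$, to be chosen small in terms of $\varepsilon$ alone. The symbol $o(1)$ denotes a quantity that tends to zero with $\zeta$ for fixed $\varepsilon$, uniformly in $d$ and in the populations.

Both criteria are affine invariant. Estimate the covariances to relative accuracy $\zeta$, and change coordinates so that the estimates add up to $I$. They then commute. Grouping their eigenvalues in intervals of length $\zeta$ gives $O(1/\zeta)$ blocks, and two norms $\|x\|_G^2=\sum_bc_{G,b}|x^b|^2$ with

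$$\nu^\circ_G(x)^2\le\|x\|_G^2\le\nu^\circ_G(x)^2+C\zeta|x|^2.$$

Projections on adapted subspaces are orthogonal for both norms.

Put $Z_A=X_A-\mathbb EX_A$, $Z_B=\mathbb EX_B-X_B$ and $\mu=\mathbb EX_B-\mathbb EX_A$. Estimate the means, and the cumulant tensors of $Z_A$ and $Z_B$ of orders $3,\dots,k$, to within $\zeta$. By Lemma 2(b), Section 4 applies to the estimated tensors. By Chebyshev's inequality, each estimate in this section takes a bounded multiple of $d^{O(k)}/\alpha$ fresh samples.

The next proof separates a few heavy pieces of $u$ from a nearly normal remainder, as in the critical index argument of [4]. It also uses the leading singular vectors of moment tensors, as in [5].

**Lemma 10** *Suppose $|\mu|\le5/\varepsilon$. In time $C(\varepsilon,\zeta)\,d^{O(k\log(1/\varepsilon))}$ one can compute a list that contains, for every unit vector $u$, a vector $u'$ such that for both populations*

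*(a) $\langle u',\mu\rangle=\langle u,\mu\rangle+o(1)$ and $\nu_G^\circ(u')=\nu_G^\circ(u)+o(1)$;*

*(b) if $\nu^\circ_G(u)\ge\varepsilon^3$, then for all $t$*

$$|\mathbb E(\langle u',Z_G\rangle-t)_+^p-\mathbb E(\langle u,Z_G\rangle-t)_+^p|\le C\varepsilon\,\nu_G^\circ(u)^p.$$

**Proof.** Compute $\mathcal S$ by Lemma 7 with $\delta=\zeta$. For $|y|\le1$ consider the real and imaginary parts of the tensors

$$\mathbb E\big[e^{i\xi\langle y,Z_G\rangle}Q_j(Z_G)\big],\qquad1\le j\le k,\quad\xi\in\zeta\mathbb Z,\quad|\xi|\le k\varepsilon^{-5},$$

each population with its own Appell tensors. Their norms are bounded in terms of $k$ by Lemma 2(a). Estimate them to within $\zeta$, and view the estimates as $d\times d^{j-1}$ matrices. Let $F(y)$ be the adapted hull of all left singular vectors with singular value at least $\zeta$. Its dimension is bounded.

If $|w|\le2$ and $|P_{F(y)}w|\le\zeta$, each of these tensors takes the value $o(1)$ at $w$. By the Cauchy–Schwarz inequality this extends to values of $\xi$ between grid points. Put $Y=\langle y,Z_G\rangle$ and $W=\langle w,Z_G\rangle$. The definition of the Appell tensors gives

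$$W^j=\sum_{l=0}^j\binom jl\,\mathbb E[W^{j-l}]\,\langle w^{\otimes l},Q_l(Z_G)\rangle.$$

Therefore, for such $w$,

$$\mathbb E[e^{i\xi Y}W^j]=\mathbb E[e^{i\xi Y}]\,\mathbb E[W^j]+o(1)\qquad(j\le k,\ |\xi|\le k\varepsilon^{-5}).\tag{5}$$

Fix $u$, and build an adapted subspace $E$, starting from $\{0\}$. At each moment put $w=u-P_Eu$, and let $y$ be a point nearest to $P_Eu$ in a fixed $\zeta$-net of the unit ball of $E$. Apply the following rules as long as possible.

(i) If $|P_{F(y)}w|>\zeta$, replace $E$ by $E+F(y)$.

(ii) If $\|w\|_G>\varepsilon^5$ and $\|P_Sw\|_G>\|w\|_G/\sqrt k$ for some $G$ and some $S\in\mathcal S$, replace $E$ by $E+S$.

None of $|w|$, $\|w\|_A$, $\|w\|_B$ ever increases. Rule (i) lowers $|w|^2$ by at least $\zeta^2$, so it is used at most $\zeta^{-2}$ times. Rule (ii) multiplies $\|w\|_G^2$ by at most $1-1/k$, so it is used $O(k\log(1/\varepsilon))$ times.

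The algorithm does not know $u$, and generates all pairs $(E,y)$ reachable within these numbers of steps. Rule (i) offers a bounded number of choices and rule (ii) offers $O(d^6)$. For each pair, apply Theorem 8 with $\delta=\zeta$, and with $F$ spanned by $E$, $F(y)$ and the estimate of $\mu$. List the sums of $y$ and the points of a $\zeta$-net of the ball of radius 2 in $F'$. The time is as stated.

Take the final $E,y,w$ belonging to $u$, and the vector $w'$ given by Theorem 8. Some listed $u'$ is within $\zeta$ of $y+w'$, while $u$ is within $\zeta$ of $y+w$. The vectors $w,w'$ have the same projection on $F$, are both orthogonal to $E$, and have nearly equal block norms. This proves (a). Also (5) holds for both, and $W$ and $W'=\langle w',Z_G\rangle$ have the same moments up to order $k$, to within $o(1)$.

For (b), put $s=\|w\|_G$, and note that $s\le\|u\|_G\le2\nu^\circ_G(u)$. If $s\le\varepsilon^5$, then $\langle u-u',Z_G\rangle$ has $L^2$ norm at most $3\varepsilon^2\nu_G^\circ(u)$. This gives (b) at once for $p=1$. For $p=0$ it gives (b) by Chebyshev's inequality and the density bound.

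Suppose now $s>\varepsilon^5$. Since rule (ii) does not apply, Lemma 7(a),(c) and Lemma 2(c) yield

$$|\kappa_j(w)|\le C^jj!\,s^2(s/\sqrt k)^{j-2}\qquad(3\le j\le k).$$

Here the errors $o(1)$ have been absorbed by taking $\zeta$ small. Also $s^2/2\le\kappa_2(w)\le s^2$.

Put $P(z)=\sum_{j=2}^k\kappa_j(w)z^j/j!$. For a small universal $c_0<1$ and complex $z$ with $|z|\le c_0\sqrt k/s$, we obtain

$$|P(z)-\kappa_2(w)z^2/2|\le s^2|z|^2/8,\qquad|e^{P(z)}|\le e^k.$$

Let $a_j$ be the Taylor coefficients of $e^P$, so that $a_j=\mathbb EW^j/j!$ for $j\le k$. Put $R=c_0\sqrt k/e^2$. For $|\xi|\le R/s$, Cauchy's estimate gives $|a_j\xi^j|\le e^{k-2j}$. In particular $\mathbb E|\xi W|^k/k!\le e^{-k}$, since $k$ is even.

Expanding $e^{i\xi W}$ to order $k-1$ and using (5), we find

$$\mathbb Ee^{i\xi\langle u,Z_G\rangle}=\mathbb E[e^{i\xi Y}]\,e^{P(i\xi)}+O(e^{-k})\qquad(|\xi|\le R/s).$$

The same formula holds for $u'$, and $|e^{P(i\xi)}|\le e^{-s^2\xi^2/8}$. So Theorem 9 applies to $\langle u,Z_G\rangle/s$ and $\langle u',Z_G\rangle/s$, whose variances are $O(\varepsilon^{-10})$. It bounds the difference in (b) by $Cs^p(\log k)^{10}k^{-(p+3)/2}\le C\varepsilon s^p$. □

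**Theorem 11** *Let $p\in\{0,1\}$ and $0<\varepsilon<1/2$, and suppose $\omega_A,\omega_B\ge\varepsilon$ if $p=1$. There is a randomised algorithm that, from independent samples of any two populations with log-concave densities on $\mathbb R^d$, returns with probability at least $0.9$ a halfspace $\sigma$ with*

$$f_p(\sigma)\le\inf f_p+\varepsilon.$$

*The number of samples and operations is at most*

$$C(\varepsilon)\,d^{\,C\varepsilon^{-2/(p+3)}\log^8(1/\varepsilon)}.$$

**Proof.** It suffices to obtain error $O(\varepsilon)$ for small $\varepsilon$. Put $t_A=\beta-\langle u,\mathbb EX_A\rangle$ and $t_B=\langle u,\mu\rangle-t_A$. Then

$$f_p(u,\beta)=\sum_G\omega_G\,\mathbb E\Big(\frac{\langle u,Z_G\rangle-t_G}{\nu_G^\circ(u)}\Big)_+^p.$$

We call the two expectations the *terms*. By Chebyshev's inequality, a term is $O(\varepsilon)$ when $t_G\ge c\,\nu_G^\circ(u)/\varepsilon$.

If the estimated means are at distance at least $4/\varepsilon$, their perpendicular bisector makes both terms $O(\varepsilon)$, and we return it. Otherwise Lemma 10 applies. The candidates are the halfspaces with a listed normal $u'\ne0$ whose estimated offset $t_A$ lies in $\zeta\mathbb Z\cap[-12/\varepsilon,12/\varepsilon]$.

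Take $(u,\beta)$ with $|u|=1$ and $f_p(u,\beta)\le\inf f_p+\varepsilon$. If some $t_G$ exceeds $5/\varepsilon$, lower it to that value. Its term is then $O(\varepsilon)$, and the other term does not increase. So we may assume $|t_A|\le10/\varepsilon$. A suitably oriented hyperplane between the means shows that $\inf f_p\le1$, so $f_p(u,\beta)\le2$. Let $u'$ be given by Lemma 10.

If both $\nu^\circ_G(u)$ are at least $\varepsilon^3$, take the candidate with normal $u'$ and offset $t_A+o(1)$. By Lemma 10, each term changes by $O(\varepsilon)$.

Otherwise suppose, say, that $\nu_B^\circ(u)<\varepsilon^3$, so that $\nu^\circ_A(u)\ge1/2$. Take the offset $t_A-\varepsilon+o(1)$. The term of $A$ again changes by $O(\varepsilon)$. For $B$ there are three cases.

- If $t_B\ge-2\varepsilon^2$, the new offset of $B$ is at least $\varepsilon/2$. Since $\nu_B^\circ(u')\le2\varepsilon^3$, its new term is $O(\varepsilon)$.
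- If $t_B<-2\varepsilon^2$ and $p=0$, the old term was at least $1-\varepsilon^2$, so it grows by at most $\varepsilon^2$.
- If $t_B<-2\varepsilon^2$ and $p=1$, then $f_1(u,\beta)>2\omega_B/\varepsilon\ge2$, which is excluded.

Some candidate is therefore within $O(\varepsilon)$ of the infimum. Using fresh samples, estimate $f_p$ at every candidate to within $\varepsilon(1+f_p)$, and return the best. □

For $p=0$ the proof treats the two terms separately. For every halfspace, some candidate has both error probabilities at most $O(\varepsilon)$ larger. The same algorithm therefore minimises the larger of the two, which is a counting analogue of the balancing rule proposed in [15].

The factor $C(\varepsilon)$ comes from repeated pigeonhole arguments and is far too large for computation. The content of Theorem 11 is the exponent of $d$.

## 7 Optimality of the exponents

The algorithm above sees the populations only through sample averages. The statistical query model idealises such access. A query of tolerance $\tau$ is a function $q:\mathbb R^d\to[-1,1]$ together with a population $G$. It is answered by an arbitrary number within $\tau$ of $\mathbb Eq(X_G)$.

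We use the hidden direction method of [8], with a perturbation that preserves log-concavity.

**Theorem 12** *Let $p\in\{0,1\}$, $\varepsilon<c$ and $d\ge d_0(\varepsilon)$. Let $\omega_A=\omega_B=1/2$, and let $X_B$ be standard normal. Suppose an algorithm makes $N$ queries of tolerance $\tau$ and, for every log-concave $X_A$ with mean $0$ and covariance $I$, returns with probability at least $2/3$ a halfspace with $f_p\le\inf f_p+\varepsilon$. Then*

$$N/\tau^2\ge d^{\,c\varepsilon^{-2/(p+3)}}.$$

**Proof.** Let $\phi$ be the standard normal density, and put

$$b(x)=\int e^{-\xi^2/16}e^{i\xi x}\,d\xi,\qquad I_j=\int|\xi|^je^{-\xi^2/16}\,d\xi.$$

The ratio $I_{j+1}/I_j$ is of order $\sqrt{j+1}$. Shifting the contour by $ix$ and writing $r^2=\xi^2+x^2$ gives

$$|b^{(j)}(x)|\le e^{-7x^2/8}\int r^je^{-r^2/16}\,d\xi\le C(1+|x|)e^{-7x^2/8}I_j.$$

In the last step we changed variable to $r$ where $|\xi|\ge|x|$, and used $\max_rr^je^{-r^2/16}\le CI_j$ elsewhere.

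Take $m\ge3$ with $m-p-1$ even, and put $h=\pm c\,b^{(m)}/(I_{m+2}\,\phi)$. For small $c$ we have $|h|,|h''|\le1/2$. Hence $\phi(1+h)$ is a log-concave density. Integration by parts shows that its moments of order below $m$ are those of $\phi$. With the right sign it also gives

$$\Delta:=-\int_0^\infty x^ph(x)\phi(x)\,dx=c\,I_{m-p-1}/I_{m+2}\ge c'm^{-(p+3)/2}.$$

Choose $m$ of order $\varepsilon^{-2/(p+3)}$ with $\Delta>4\varepsilon$.

For a uniform unit vector $v$, let $X_A$ have density $1+h_v$ relative to the standard normal law, where $h_v(x)=h(\langle v,x\rangle)$. Let $f^*$ be the minimum of $f_p$ for two standard normal populations. It is attained by every hyperplane through the origin. In our instance $f_p(v,0)=f^*-\Delta/2<f^*-2\varepsilon$.

We work in $L^2$ of the normal law. The Hermite expansion of $h$ starts at degree $m$, so $|\langle h_v,h_{v'}\rangle|\le|\langle v,v'\rangle|^m$. For any $q$ of variance at most 1, the Cauchy–Schwarz inequality then gives

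$$\mathbb E_v\langle q,h_v\rangle^2\le\big(\mathbb E_{v,v'}\langle h_v,h_{v'}\rangle^2\big)^{1/2}\le(2m/d)^{m/2}.\tag{6}$$

Run the algorithm with the exact answers for two standard normal populations. Its queries and its output $\sigma$ are then independent of $v$. By (6), all these answers are legitimate for $v$, except with probability $N\tau^{-2}(2m/d)^{m/2}$.

The term of $A$ in $f_p(\sigma)$ is the expectation of a function with variance at most 1 under the normal law. By (6) again, $f_p(\sigma)\ge f^*-\varepsilon$, except with probability $\varepsilon^{-2}(2m/d)^{m/2}$. Outside these two events the algorithm fails. Hence

$$(N\tau^{-2}+\varepsilon^{-2})(2m/d)^{m/2}\ge2/3,$$

which gives the claim for large $d$. □

## References

[1] ANDERSON, T.W., and BAHADUR, R.R., Classification into two multivariate normal distributions with different covariance matrices, *Annals of Mathematical Statistics*, Vol. 33, pp. 420–431, 1962.

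[2] BIZEUL, P., KLARTAG, B., and LEHEC, J., Presenting a proof of the Kannan–Lovász–Simonovits conjecture, arXiv:2610.05474, 2026.

[3] CARRIZOSA, E., and PLASTRIA, F., Optimal expected-distance separating halfspace, *Mathematics of Operations Research*, Vol. 33, pp. 662–677, 2008.

[4] DIAKONIKOLAS, I., GOPALAN, P., JAISWAL, R., SERVEDIO, R.A., and VIOLA, E., Bounded independence fools halfspaces, *SIAM Journal on Computing*, Vol. 39, pp. 3441–3462, 2010.

[5] DIAKONIKOLAS, I., KANE, D.M., KONTONIS, V., TZAMOS, C., and ZARIFIS, N., Agnostic proper learning of halfspaces under Gaussian marginals, arXiv:2102.05629, 2021.

[6] DIAKONIKOLAS, I., KANE, D.M., and MA, M., Robust learning of multi-index models under logconcave distributions via weak partial learners, arXiv:2610.41961, 2026.

[7] DIAKONIKOLAS, I., KANE, D.M., PITTAS, T., and ZARIFIS, N., The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model, *Proceedings of COLT*, 2021.

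[8] DIAKONIKOLAS, I., KANE, D.M., and STEWART, A., Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures, *Proceedings of FOCS*, 2017.

[9] HÖRMANDER, L., A new proof and a generalization of an inequality of Bohr, *Mathematica Scandinavica*, Vol. 2, pp. 33–45, 1954.

[10] KALAI, A.T., KLIVANS, A.R., MANSOUR, Y., and SERVEDIO, R.A., Agnostically learning halfspaces, *SIAM Journal on Computing*, Vol. 37, pp. 1777–1805, 2008.

[11] KLIVANS, A., and MEKA, R., Moment-matching polynomials, arXiv:1301.0820, 2013.

[12] LOVÁSZ, L., and VEMPALA, S., The geometry of logconcave functions and sampling algorithms, *Random Structures and Algorithms*, Vol. 30, pp. 307–358, 2007.

[13] MA, T., SHI, J., and STEURER, D., Polynomial-time tensor decompositions with sum-of-squares, *Proceedings of FOCS*, 2016.

[14] MANGASARIAN, O.L., Arbitrary-norm separating plane, *Operations Research Letters*, Vol. 24, pp. 15–23, 1999.

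[15] PLASTRIA, F., and CARRIZOSA, E., Optimal distance separating halfspace, manuscript, September 2002.

[16] SCHRAMM, T., and STEURER, D., Fast and robust tensor decomposition with applications to dictionary learning, *Proceedings of COLT*, 2017.

[17] TIKHONOV, S., and VASILYAN, A., Proper agnostic learning of functions of halfspaces under Gaussian marginals, arXiv:2605.27594, 2026.

[18] ZHENG, Z., Proper agnostic learning of affine halfspaces under log-concave marginals, arXiv:2611.04344, 2026.
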